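# A Sharp Limit to the Convex Approach for Image Restoration with Exact Poisson-Gaussian Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Gaussian read-out noise is white, the exact Poisson-Gaussian neg-log-likelihood is convex, so that restoration with this data term is tractable. We determine how far this remains true for colored noise. Consider stationary read-out noise with a finitely supported rational precision kernel and a power spectral density in $[\sigma^2,S]$. If $S\le (e^{-1/\sigma^2}-1+1/\sigma^2)^{-1}$, then restoration with a range constraint and a total variation penalty is convex, and it can be solved approximately in randomized polynomial time for polynomially bounded inputs. For every larger $S$ and every total variation weight in $[0,1/4]$, we construct one fixed noise of this class for which even denoising is NP-hard in the worst case. For general nonnegative degradation operators and no penalty, we classify all such stationary noises: each one leads either to a convex problem or to an NP-hard one.

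## 1 Introduction

Photon-limited images are commonly modeled as Poisson counts to which the sensor adds Gaussian read-out noise [17]. The resulting likelihood is an infinite series and is often replaced by a surrogate. Benvenuto *et al.* [2] showed that its negative logarithm is convex. Chouzenoux, Jezierska, Pesquet and Talbot [7] extended this property to Generalized-Gaussian noise, computed a Lipschitz constant of the gradient in the Gaussian case, and deduced a convergent primal-dual method. An ADMM scheme was later given in [13].

All these results assume independent read-out errors. Actual sensors also produce correlated noise [1], for instance offsets shared along a row [19]. Correlation does not affect the convexity of a purely Gaussian data term, so one might expect the convex approach to carry over. To our knowledge, no complexity lower bound was known for the exact Poisson-Gaussian criterion with a convex penalty.

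In this paper, we show that the approach extends to all noise spectra lying between a floor $\sigma^2$ and the ceiling

$$S_c(\sigma^2)=\frac{1}{e^{-1/\sigma^2}-1+1/\sigma^2}\qquad\Big(=2\sigma^4+\tfrac23\sigma^2+O(1)\ \text{ as }\sigma\to\infty\Big),\tag{1}$$

and that no higher ceiling is possible. Variances are expressed in squared photon counts. Our contributions are the following:

- a proof of convexity for every covariance matrix with spectrum in $[\sigma^2,S_c(\sigma^2)]$;
- for every higher ceiling, a fixed stationary noise for which range-constrained denoising is NP-hard, for any prescribed total variation weight in $[0,1/4]$;
- a dichotomy between randomized polynomial time and NP-hardness for range-constrained maximum likelihood restoration with general nonnegative operators, covering every finitely supported rational precision kernel; and
- a proof that a single negative entry in the precision matrix destroys the global Lipschitz property established in [7].

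We build on two lines of work. The first is a spectral gap criterion for birth-and-death processes, developed in [3, 14, 5] and extended to count vectors by Chen and Wang [6]. Lemma 1 and Proposition 1 below are instances of that theory. The second is the spectral threshold for sampling Ising models [9, 10]. From Galanis, Kalavasis and Kandiros [10] we borrow the idea of coupling bistable attractive blocks through a weak repulsion. In their work, the instance is encoded in the interaction matrix. In our denoising result, the noise law is translation invariant and fixed, and only the observed image depends on the instance.

Section 2 studies the data term. Section 3 contains the algorithm and the hardness results. Examples are given in Section 4, and Section 5 concludes.

## 2 Degradation model

Let $H\in[0,+\infty)^{Q\times N}$, $x\in[0,+\infty)^N$ and $u=Hx$. We observe $y=z+w$, where the $z_i\sim\mathcal P(u_i)$ are independent and $w\sim\mathcal N(0,A^{-1})$ is independent of $z$. The precision matrix $A$ is positive definite. The model of [7] corresponds to $A=\sigma^{-2}I$.

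We write $|\cdot|$ for the $\ell_1$ norm, $e_i$ for the canonical basis vectors, and use multi-index notation. Set

$$\theta_i=[Ay]_i-\tfrac12A_{ii},\qquad K_{ij}=1-e^{-A_{ij}}.\tag{2}$$

Up to an additive constant, the neg-log-likelihood is $\Psi(Hx)$, where $\Psi(u)=|u|-\log s(u)$ and

$$\begin{aligned}s(u)&=\sum_{n\in\mathbb N^Q}\frac{u^n}{n!}\,e^{\,n^\top Ay-\frac12n^\top An}\\&=\sum_{n\in\mathbb N^Q}\frac{u^n}{n!}\exp\Big(\theta^\top n-\tfrac12\sum_iA_{ii}n_i(n_i-1)-\sum_{i<j}A_{ij}n_in_j\Big).\end{aligned}\tag{3}$$

The function $s$ is entire. On the orthant, it is nondecreasing in each variable and

$$1\le s(u)\le e^{|u|+\frac12y^\top Ay}.\tag{4}$$

The terms of (3), divided by $s(u)$, form the posterior law $\pi_u$ of the counts, whose expectation we denote by $\mathsf E$. With $r_i(n)=e^{\theta_i-[An]_i}$, we have

$$(n_i+1)\,\pi_u(n+e_i)=u_i\,r_i(n)\,\pi_u(n),\qquad r_j(n+e_i)=e^{-A_{ij}}r_j(n).\tag{5}$$

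Let $R=\operatorname{Diag}(r(n))$. Termwise differentiation gives

$$\partial_i\Psi=1-\mathsf E\,r_i,\qquad \partial_{ij}\Psi=\mathsf E\,r_i\;\mathsf E\,r_j-e^{-A_{ij}}\,\mathsf E[r_ir_j],\tag{6}$$

that is, $\nabla^2\Psi=\mathsf E[RKR]-\operatorname{Cov}(r)$. In particular, $\nabla^2\Psi(0)=DKD$ with $D=\operatorname{Diag}(e^{\theta_i})$. If $u$ has positive entries and $U=\operatorname{Diag}(u)$, we also have

$$\partial_i\Psi=1-\mathsf E\,n_i/u_i,\qquad U\,\nabla^2\Psi\,U=\operatorname{Diag}(\mathsf E\,n)-\operatorname{Cov}(n).\tag{7}$$

For an integer $T\ge1$, let $\pi_u^T$ be $\pi_u$ conditioned on $|n|\le T$. Put $b_i(n)=u_ir_i(n)$ if $|n|<T$, and $b_i(n)=0$ otherwise. By (5), the generator

$$\mathcal L\varphi(n)=\sum_ib_i(n)\big(\varphi(n+e_i)-\varphi(n)\big)-\sum_in_i\big(\varphi(n)-\varphi(n-e_i)\big)\tag{8}$$

is reversible with respect to $\pi_u^T$, and it is irreducible on the support of this law. The next lemma is a case of [6, Theorem 3.6]. For completeness we include its proof, which follows [3, 14].

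**Lemma 1.** *If $K\succeq0$, every nonzero eigenvalue of $-\mathcal L$ is at least $1$.*

*Proof.* Here expectations are taken under $\pi_u^T$. Write (8) as $F^+-F^-$, and set

$$d_i(n)=\varphi(n+e_i)-\varphi(n),\qquad d_{ij}(n)=d_j(n+e_i)-d_j(n),\qquad c_{ij}(n)=b_i(n)\,b_j(n+e_i).$$

Both $d_{ij}$ and $c_{ij}$ are symmetric in $(i,j)$. By (5), $\mathsf E[n_i\psi(n)]=\mathsf E[b_i(n)\psi(n+e_i)]$ for every $\psi$. Applying this identity once or twice yields

$$\begin{aligned}\mathcal E&:=-\mathsf E[\varphi\,\mathcal L\varphi]=\mathsf E\sum_ib_id_i^2,\\ \mathsf E[F^+F^-]&=\mathsf E\sum_{i,j}c_{ij}\,d_i\,(d_j+d_{ij}),\\ \mathsf E[(F^-)^2]&=\mathcal E+\mathsf E\sum_{i,j}c_{ij}(d_i+d_{ij})(d_j+d_{ij}).\end{aligned}$$

Hence

$$\mathsf E[(\mathcal L\varphi)^2]=\mathcal E+\mathsf E\sum_{i,j}(b_ib_j-c_{ij})\,d_id_j+\mathsf E\sum_{i,j}c_{ij}d_{ij}^2.$$

The matrix $(b_ib_j-c_{ij})$ equals $(b_iK_{ij}b_j)$ if $|n|\le T-2$, and $bb^\top$ otherwise. It is therefore positive semidefinite, so $\mathsf E[(\mathcal L\varphi)^2]\ge\mathcal E$. It remains to take $\varphi$ to be an eigenfunction. $\square$

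**Proposition 1** (compare [6, Theorem 4.26]). *For any $y$, the function $\Psi$ is convex on $[0,+\infty)^Q$ if and only if $K\succeq0$.*

*Proof.* Necessity follows from $\nabla^2\Psi(0)=DKD$ and continuity. If $K\succeq0$, Lemma 1 gives $\operatorname{Var}\varphi\le\mathcal E$ under $\pi_u^T$. For $\varphi(n)=c^\top n$, this reads $\operatorname{Var}(c^\top n)\le\sum_ic_i^2\,\mathsf E\,n_i$. Let $T\to\infty$ and use (7). $\square$

We now turn this criterion into a condition on the noise spectrum that does not depend on the dimension.

**Theorem 1.** *If the eigenvalues of the covariance $A^{-1}$ lie in $[\sigma^2,S_c(\sigma^2)]$, then $K\succeq0$. Thus $x\mapsto\Psi(Hx)$ is convex for all $H$ and $y$.*

*Proof.* Let $\beta=\sigma^{-2}$, $\kappa=1-e^{-\beta}$ and $\chi(t)=e^{-t}-1+t\ge0$. The hypothesis reads $\chi(\beta)I\preceq A\preceq\beta I$, and we have $K=A-(\chi(A_{ij}))_{i,j}$. The norm of a symmetric matrix with nonnegative entries is at most its largest row sum. It thus suffices to show that $\sum_j\chi(A_{ij})\le\chi(\beta)$ for every $i$.

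The matrix $J=\beta I-A$ satisfies $0\preceq J\preceq\kappa I$, hence $J^2\preceq\kappa J$. With $d=J_{ii}$, this gives

$$\sum_{j\ne i}A_{ij}^2\le d(\kappa-d)\le\tfrac14.$$

Since $\chi(t)\le t^2$ on $[-1,1]$, the off-diagonal terms contribute at most $\kappa d-d^2$. Since $\chi'(\beta)=\kappa$ and $\chi''\le1$ on $[0,+\infty)$, the diagonal term satisfies $\chi(\beta-d)\le\chi(\beta)-\kappa d+d^2/2$. Adding the two bounds proves the claim. $\square$

The Lipschitz property of [7, Theorem 1] is less stable under correlation.

**Theorem 2.** *Let $y\in\mathbb R^Q$.*

(i) *If $A$ has a negative entry, then $\nabla\Psi$ is not Lipschitz on $[0,+\infty)^Q$.*

(ii) *If $A$ has no negative entry and $K\succeq0$, then $\nabla\Psi$ is Lipschitz on this set, with best constant $\|DKD\|$.*

*Proof.* (i) Suppose that $A_{12}=-c<0$. Put $s_k=s(e^{kc}e_1)$ and $q_k=s_{k+1}/s_k$. By (6),

$$\partial_{22}\Psi(e^{kc}e_1)=e^{2\theta_2}\,q_k^2\,\big(1-e^{-A_{22}}q_{k+1}/q_k\big).$$

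The sequence $(q_k)$ is nondecreasing by the Cauchy-Schwarz inequality. It is unbounded because $t\mapsto s(te_1)$ grows faster than any power. A bounded Hessian would therefore force $q_{k+1}/q_k\to e^{A_{22}}$, and hence $\log s_k\sim A_{22}k^2/2$. On the other hand, completing the square in (3) gives

$$\log s_k\le1+\frac{(kc+[Ay]_1)^2}{2A_{11}}.$$

We would get $A_{11}A_{22}\le c^2$, which contradicts positive definiteness.

(ii) By Proposition 1 and (6), $0\preceq\nabla^2\Psi\preceq\mathsf E[RKR]$. Since $An\ge0$, the matrix $R$ is the product of $D$ and a diagonal contraction, so $\|RKR\|\le\|DKD\|$. The bound is attained at $u=0$. $\square$

For white noise, $\|H\|^2\|DKD\|$ is the constant found in [7].

## 3 Complexity of the restoration problem

### 3.1 Minimization problem

A *kernel* is an even function $a:\mathbb Z^2\to\mathbb Q$, supported in some square $[-L,L]^2$, whose symbol $\hat a(\omega)=\sum_da_d\cos(d^\top\omega)$ is positive. On a periodic square image with $Q$ pixels and side greater than $2L$, it defines the circulant precision matrix $A_{ij}=a_{i-j}$. The read-out noise is then a stationary Gaussian Markov field with power spectral density $1/\hat a$. The matrix $K$ is also circulant, and its eigenvalues are values of

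$$\hat k(\omega)=\sum_d\big(1-e^{-a_d}\big)\cos(d^\top\omega).\tag{9}$$

We consider the criterion used in the total variation experiments of [7]:

$$\underset{x\in[0,x^+]^N}{\text{minimize}}\quad f(x)=\Psi(Hx)+\lambda\operatorname{TV}(x).\tag{10}$$

Here $\operatorname{TV}$ is the isotropic total variation with periodic forward differences. It is $(2+\sqrt2)$-Lipschitz with respect to each pixel. The kernel and the rational numbers $x^+>0$ and $\lambda\ge0$ are fixed. The input is the rational pair $(H,y)$.

An *$\varepsilon$-minimizer* is a feasible rational point $x$ with $f(x)\le\min f+\varepsilon$. We say that finding one is NP-hard if an NP-complete problem can be solved in polynomial time given such a point. A polynomial algorithm would then imply $\mathrm P=\mathrm{NP}$, and a randomized one would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

In the reductions we prescribe a rational vector $\theta$ and compute $y$ from (2). The absolute row sums of $A^{-1}$ are at most the $\ell_1$ norm of the Fourier coefficients of the smooth function $1/\hat a$. Hence a bounded $\theta$ gives a bounded $y$, uniformly in $Q$.

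For a square $B\subset\mathbb Z^2$, let $s_B$ be the series (3) over $\mathbb N^B$ with $\theta=0$ and $A_{ij}=a_{i-j}$, and let $K_B=(1-e^{-a_{i-j}})_{i,j\in B}$. A general $\theta$ amounts to multiplying the $i$-th argument of $s_B$ by $e^{\theta_i}$. By (6),

$$\log s_B(v)=|v|-\tfrac12v^\top K_Bv+O(|v|^3)\qquad(v\ge0,\ v\to0).\tag{11}$$

### 3.2 A polynomial-time algorithm in the convex case

For colored noise, the series (3) no longer factorizes over pixels, so convexity alone does not give an efficient method. We estimate the gradient by simulating (8) within a standard stochastic subgradient scheme [15]. For $x$ with positive entries, choose $t(x)\in\partial\operatorname{TV}(x)$ and set

$$G_j(x,n)=\sum_{i:\,H_{ij}>0}H_{ij}\Big(1-\frac{n_i}{[Hx]_i}\Big)+\lambda\,t_j(x).$$

---

**Algorithm 1.** Choose $x^-\in(0,x^+]$, $\gamma>0$, integers $T,k_{\max}\ge1$, and $x_0\in C=[x^-,x^+]^N$.

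For $k=0,\dots,k_{\max}-1$:

1. Set $u=Hx_k$ and $n=0$.
2. Repeatedly draw one event among a *tick* (weight $1$), the births $n\leftarrow n+e_i$ (weights $b_i(n)$) and the deaths $n\leftarrow n-e_i$ (weights $n_i$). Stop after $T$ ticks.
3. Let $x_{k+1}$ be the projection of $x_k-\gamma\,G(x_k,n)$ onto $C$.

Return the average $\hat x$ of $x_0,\dots,x_{k_{\max}-1}$.

---

**Theorem 3.** *Assume that $\hat k\ge0$. Then $f$ is convex. With suitable parameters, Algorithm 1 achieves $\mathsf E f(\hat x)\le\min f+\varepsilon$ in time polynomial in the input length, the largest modulus of the entries of $(H,y)$, and $1/\varepsilon$.*

*Proof.* Convexity follows from Proposition 1. Let $h=1+\sum_{i,j}H_{ij}$ and $x^-=\min\{x^+,\varepsilon/(2h)\}$. Replacing $x$ by $\max(x,x^-)$ does not decrease $s(Hx)$, does not increase $\operatorname{TV}(x)$, and increases $|Hx|$ by at most $\varepsilon/2$. Thus $\min_Cf\le\min f+\varepsilon/2$.

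Let $x\in C$ and $u=Hx$. By (7), the mean of $G(x,\cdot)$ under $\pi_u$ is a subgradient of $f$. Since $H_{ij}/u_i\le1/x^-$, we have $|G_j|\le h+4\lambda+|n|/x^-$. Put

$$\bar G=h+4\lambda+T/x^-,\qquad Z=\tfrac12y^\top Ay+e\,h\,x^+.$$

By (4), $\pi_u(0)\ge e^{-Z}$ and $\mathsf E\,e^{|n|}=s(eu)/s(u)\le e^Z$. Consequently, replacing $\pi_u$ by $\pi_u^T$ changes the mean of $G_j$ by at most $2\bar Ge^{Z-T}$.

Between two ticks, Step 2 runs the process (8) for an exponential time of mean one. It therefore applies the Markov kernel $(I-\mathcal L)^{-1}$, whose nontrivial eigenvalues lie in $[0,1/2]$ by Lemma 1. After $T$ ticks, the law of $n$ is within $2^{-T}e^{Z/2}$ of $\pi_u^T$ in $\ell_1$ distance. The bias of each $G_j$ is thus at most $\xi=3\bar Ge^Z2^{-T}$.

Let $x^*$ minimize $f$ on $C$. Summing the inequalities

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\gamma\,G^\top(x_k-x^*)+\gamma^2N\bar G^2$$

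and using convexity, we obtain

$$\mathsf Ef(\hat x)-f(x^*)\le\frac{N(x^+)^2}{2\gamma k_{\max}}+\frac{\gamma N\bar G^2}{2}+Nx^+\xi.$$

This is at most $\varepsilon/4$ for polynomially large $T$, $1/\gamma$ and $k_{\max}$, chosen in this order.

The total death rate is at most $T$, so Step 2 performs at most $T^2$ deaths on average. Births outnumber deaths by at most $T$. The mean number of events is therefore $O(T^2)$, however large the birth rates are. Finally, we stop any run that exceeds this bound by a large polynomial factor, and we round the event probabilities and $G$ to polynomially many bits. By Markov's inequality, this adds an arbitrarily small inverse polynomial to $\xi$, which the remaining margin $\varepsilon/4$ absorbs. $\square$

### 3.3 Hardness of restoration

Every kernel not covered by Theorem 3 leads to an intractable problem.

**Theorem 4.** *Assume that $\hat k(\omega)<0$ for some $\omega$, and let $\lambda=0$. Then finding a $1$-minimizer of (10) is NP-hard, even when the entries of $H$ and $y$ are bounded by a constant.*

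*Proof.* We emulate a nonconvex quadratic program, in the spirit of [16]. After rescaling $H$, we may assume that $x^+=1$. The convolution operator with symbol $\hat k$ is not positive semidefinite on $\ell_2(\mathbb Z^2)$. By density, there are a square $B$ and a rational $p\in[-1,1]^B$ with $c:=-p^\top K_Bp>0$. Let $e_0$ be the indicator of one pixel of $B$, and let $\kappa=1-e^{-a_0}>0$. Fix a positive integer $M$ with $c':=\kappa M^2+2\,\mathbf 1^\top K_B\mathbf 1\ge0$.

Place copies of $B$ at mutual $\ell_\infty$ distance greater than $L$, and let all rows of $H$ outside these blocks vanish. Then $f$ is a sum of one term per block. Each block is given a target $\bar v$ and an intensity $\eta v$, where $v$ is a linear function of $x$ with nonnegative coefficients and $\eta>0$ is small. On the block, we choose a rational $\theta=\eta K_B\bar v+O(\eta^2)$. By (11), for bounded $v$ and $\bar v$, its contribution to $f$ is

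$$\tfrac12\eta^2\big[(v-\bar v)^\top K_B(v-\bar v)-\bar v^\top K_B\bar v\big]+O(\eta^3).\tag{12}$$

We reduce from one-in-three satisfiability without negations, which is NP-complete [12, Problem LO4]. Given triples of Boolean variables, it asks for an assignment with exactly one true variable in each triple. For each variable $j$, introduce two unknowns $x_j,x_j'$ and three blocks:

$$v=(x_j+x_j')\mathbf 1\pm(x_j-x_j')\,p,\quad\bar v=\mathbf 1;\qquad\qquad v=M(x_j+x_j')\,e_0,\quad\bar v=Me_0.$$

For each triple $\{j,k,l\}$, add a block with $v=(x_j+x_k+x_l)e_0$ and $\bar v=e_0$. Let $m$ be the total number of blocks. By (12), $f=\text{const}+\frac12\eta^2\big(q+O(m\eta)\big)$, where

$$q=\sum_j\Big[c'(x_j+x_j'-1)^2+2c\big(1-(x_j-x_j')^2\big)\Big]+\kappa\sum_{\{j,k,l\}}(x_j+x_k+x_l-1)^2.$$

All the terms of $q$ are nonnegative on the unit cube, and they vanish at a satisfying assignment with $x_j'=1-x_j$. Conversely, there is a constant $q_0>0$ such that $q\le q_0$ forces $|x_j-x_j'|\ge7/8$ for every $j$, and $|x_j+x_k+x_l-1|\le1/8$ for every triple. In that case, rounding the $x_j$ gives a satisfying assignment.

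Choose a rational $\eta$ of order $1/m$ so that the error $O(m\eta)$ is at most $q_0/4$, and repeat every block $\lceil4/(q_0\eta^2)\rceil$ times. The instance has polynomial size and bounded entries. If a satisfying assignment exists, every $1$-minimizer has $q\le q_0$ and hence reveals one. $\square$

In these instances, $f$ is a sum of series of fixed dimension and is easy to evaluate. The difficulty lies entirely in its minimization.

### 3.4 Hardness of denoising

We now take $H=I$, so that the observed image is the only input. We need the following variant of a classical construction [8]. Let

$$\mathcal D=\{(\pm2,0),(\pm3,0),(0,\pm2),(0,\pm3)\}.$$

For a finite set $V\subset\mathbb Z^2$, declare $p,q\in V$ adjacent if $p-q\in\mathcal D$, and let $\operatorname{ind}(V)$ be the largest size of an independent set of this graph.

**Lemma 2.** *Computing $\operatorname{ind}(V)$ is NP-hard, even when the coordinates are written in unary.*

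*Proof.* The maximum independent set problem is NP-hard for planar graphs of maximum degree three [11]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its vertices at grid points and its edges along internally disjoint grid paths [18].

Dilate the drawing by $6$ and put the images of all its grid points in $V$. On each elementary segment, now of length $6$, add the points at positions $2$ and $4$. There is one exception: if an edge consists of an even number of segments, one of them receives only its midpoint. Every edge thus becomes a path with an odd number of steps.

No other adjacency is created. On a row or column that is not a line of the dilated grid, the points of $V$ are at least $6$ apart. On a line of the dilated grid, two points that are not consecutive on a drawn segment are at least $4$ apart.

The graph on $V$ is therefore obtained by inserting an even number of vertices into each edge. Each inserted pair raises the independence number by exactly one. $\square$

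**Theorem 5.** *Let $\lambda\in[0,1/4]$, and let $a$ be a kernel such that $a_d\le0$ for all $d\ne0$ and $\hat k(0)<0$. There are kernels $a'$, arbitrarily close to $a$ in $\ell_1$ norm, with the following property. For every fixed $\delta\in(0,1]$, finding a $Q^{1-\delta}$-minimizer of (10) with kernel $a'$ and $H=I$ is NP-hard, even when the entries of $y$ are bounded by a constant.*

*Proof.* **Step 1: a bistable block.** For a square $B$ of side $M$ and $\tau\in\mathbb R$, define

$$F_\tau(v)=\log s_B(e^\tau v)-|v|-\lambda\operatorname{TV}(v),\qquad g(\tau)=\max_{v\in[0,x^+]^B}F_\tau(v),$$

where $v$ is extended by zero to compute its total variation. The function $g$ is continuous and nonnegative. We claim that $g(\tau_0)>0$ for some $M$ and some $\tau_0<0$.

For squares $B_0$ of side $M_0\to\infty$, we have $M_0^{-2}\,\mathbf 1^\top K_{B_0}\mathbf 1\to\hat k(0)<0$. Fix $B_0$ with $\mathbf 1^\top K_{B_0}\mathbf 1<0$. By (11), $\log s_{B_0}(t\mathbf 1)>tM_0^2$ for some $t\in(0,x^+]$. By continuity, there is $\tau_0<0$ such that

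$$c:=\log s_{B_0}(e^{\tau_0}t\mathbf 1)-tM_0^2>0.$$

Let $B$ be tiled by $k^2$ copies of $B_0$. Since $a_d\le0$ for $d\neq0$, deleting the couplings between tiles can only decrease $s_B$. Hence $F_{\tau_0}(t\mathbf 1)\ge k^2c-4\lambda tkM_0$, which is positive for large $k$. We fix such a square $B$.

By (11), there is a rational $\rho>0$ such that $\log s_B(v)\le e^{-\tau_0}|v|$ whenever $|v|\le\rho$. Therefore

$$F_\tau(v)\le0\qquad\text{if }\tau\le\tau_0\text{ and }e^\tau|v|\le\rho.\tag{13}$$

In particular, $g(\tau)=0$ if $\tau\le\tau_0$ and $e^\tau M^2x^+\le\rho$.

**Step 2: the noise and the data.** Let $\ell=2M+L$. For a small rational $\zeta>0$, define $a'_d=\zeta$ if $d\in\ell\mathcal D+(-M,M)^2$, and $a'_d=a_d$ otherwise. The modified offsets lie outside the support of $a$. For small $\zeta$, the function $a'$ is a kernel, and it is as close to $a$ as desired.

Consider the blocks $B_p=B+\ell p$, for $p\in\mathbb Z^2$. Within a block, the couplings given by $a'$ are those of $a$. Between a pixel of $B_p$ and a pixel of $B_q$, with $p\ne q$, the coupling is $\zeta$ if $p-q\in\mathcal D$ and zero otherwise. Set

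$$\varpi=\frac{\rho^2}{\rho^2+M^2x^+},\qquad\Delta=-\log\big(1-(1-e^{-\zeta})\varpi^2\big)>0.$$

By Step 1 and the intermediate value theorem, there is a rational $\tau<\tau_0$ such that $g:=g(\tau)$ satisfies

$$0<g<\Delta/2.\tag{14}$$

Given a finite set $V\subset\mathbb Z^2$, take a periodic image that contains the blocks $(B_p)_{p\in V}$, with a margin wider than the support of $a'$. Put $\theta_i=\tau$ on these blocks and $\theta_i=-\Lambda$ on the background, where $\Lambda$ is a constant chosen in the next step.

**Step 3: the background can be set to zero.** Let $b=\sum_{d\ne0}|a_d|$. We have $b>0$ because $\hat k(0)<0$, and $b<a_0$ because $\hat a(0)>0$. Fix $u\in[0,x^+]^Q$ and let $m=\max_j\mathsf E\,e^{bn_j}\in[1,+\infty)$.

Dropping the positive couplings and using the convexity of the exponential, we get

$$\mathsf E\big[r_i(n)\,e^{a_0n_i}\big]\le e^{\theta_i}\,\mathsf E\exp\Big(\sum_{d\ne0}|a_d|\,n_{i+d}\Big)\le e^{\theta_i}m.\tag{15}$$

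Since $\theta_i\le0$, it follows from (5) that

$$\mathsf E\big[n_ie^{a_0(n_i-1)}\big]=u_i\,\mathsf E\big[r_i(n)\,e^{a_0n_i}\big]\le x^+m.$$

By Jensen's inequality,

$$m^{a_0/b}\le\max_i\mathsf E\,e^{a_0n_i}\le1+e^{a_0}x^+m\le(1+e^{a_0}x^+)\,m.$$

Thus $m\le m_0:=(1+e^{a_0}x^+)^{b/(a_0-b)}$, whatever the image size.

Choose an integer $\Lambda\ge\log(8m_0)$. By (6) and (15), at every background pixel and for every feasible $u$,

$$\partial_i\Psi(u)\ge\tfrac78>(2+\sqrt2)\,\lambda.$$

Setting the background to zero therefore never increases $f$.

**Step 4: the minimum of $f$.** Let $x$ vanish on the background, and let $v_p$ be its restriction to $B_p$. The total variation is additive over the blocks. By (3),

$$-f(x)=\sum_{p\in V}F_\tau(v_p)+\log\mathsf E\exp\Big(-\zeta\sum_{\{p,q\}\text{ adjacent}}\nu_p\nu_q\Big),\tag{16}$$

where the $\nu_p$ are independent, and $\nu_p$ is the total count under the posterior law of the block $B_p$ taken alone.

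Call $p$ *lit* if $|v_p|>\rho$. By (13), a site that is not lit has $F_\tau(v_p)\le0$. Since $g>0$, Step 1 gives $e^\tau>\rho/(M^2x^+)$. A lit site therefore satisfies

$$\mathsf P(\nu_p\ge1)=1-\frac1{s_B(e^\tau v_p)}\ge1-\frac1{1+e^\tau\rho}\ge\varpi.$$

Consequently, $\mathsf E\,e^{-\zeta\nu_p\nu_q}\le e^{-\Delta}$ for any two distinct lit sites.

Take a maximal matching $\mathcal M$ of the graph induced on the lit sites, and let $\mathcal I$ be the set of unmatched lit sites. This set is independent. Keeping only the pairs of $\mathcal M$ in (16) and using (14), we obtain

$$-f(x)\le g\,\big(\#\mathcal I+2\,\#\mathcal M\big)-\Delta\,\#\mathcal M\le g\,\#\mathcal I.$$

Conversely, place a maximizer of $F_\tau$ on each block of a maximum independent set, and zero elsewhere. By (16), this gives $-f=g\operatorname{ind}(V)$. Together with Step 3, we conclude that

$$\min f=-g\operatorname{ind}(V).$$

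Moreover, from any $\varepsilon$-minimizer we obtain in polynomial time an independent set of size at least $\operatorname{ind}(V)-\varepsilon/g$.

**Step 5: amplification.** Let $V_0\subset[0,W]^2$ be an instance of Lemma 2, and let $V$ be a $k\times k$ array of mutually nonadjacent translates of $V_0$. Then $Q=O(k^2W^2)$, so $Q^{1-\delta}<gk^2$ for some $k$ polynomial in $W$. The independent set obtained from a $Q^{1-\delta}$-minimizer is then optimal on at least one translate, which gives $\operatorname{ind}(V_0)$. None of $a'$, $\tau$, $\rho$, $\Lambda$ and $g$ depends on the instance, so the reduction is polynomial and $y$ is bounded. $\square$

### 3.5 The threshold

We can now state our main result.

**Theorem 6.** *Let $0<\sigma^2\le S$, and consider the kernels whose power spectral density satisfies $\sigma^2\le1/\hat a\le S$.*

(i) *If $S\le S_c(\sigma^2)$, then for every such kernel and all $x^+>0$ and $\lambda\ge0$, Problem (10) is convex and is solvable in randomized polynomial time in the sense of Theorem 3.*

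(ii) *If $S>S_c(\sigma^2)$, then for all $x^+>0$ and $\lambda\in[0,1/4]$, there is one such kernel for which, for every fixed $\delta\in(0,1]$, finding a $Q^{1-\delta}$-minimizer with $H=I$ and bounded data is NP-hard.*

*Proof.* (i) Theorem 1 gives $K\succeq0$ for every image size, so $\hat k\ge0$ by continuity. Theorem 3 applies.

(ii) The hypothesis reads $\sigma^{-2}-S^{-1}>1-e^{-1/\sigma^2}$. Hence there are positive rationals $\beta<\sigma^{-2}$ and $c$ such that

$$1-e^{-\beta}<c<\beta-S^{-1}.$$

Consider the triangular weights $j_d=L^{-4}(L-|d_1|)_+(L-|d_2|)_+$. They sum to one, we have $j_0=L^{-2}$, and their symbol, a normalized Fejér kernel, takes values in $[0,1]$. Set $a_d=\beta\,\mathbf 1_{d=0}-c\,j_d$. Then $\hat a$ takes values in $[\beta-c,\beta]\subset(S^{-1},\sigma^{-2})$, and $a_d\le0$ for $d\ne0$. Since $1-e^t\le-t$,

$$\hat k(0)\le1-e^{-\beta}-c\,(1-L^{-2}),$$

which is negative for large $L$. We apply Theorem 5 with $a'$ close enough to $a$ for its symbol to remain in $[S^{-1},\sigma^{-2}]$. $\square$

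## 4 Examples

**Size of the threshold.** Table 1 evaluates (1). The last three columns are the noise levels of the experiments in [7]. The weights used there for the exact model with the total variation prior are all below $1/4$. The ratio $S_c/\sigma^2$ tends to one as $\sigma\to0$, so that quieter sensors tolerate less coloring.

| $\sigma^2$ | 1 | 4 | 9 | 12 | 36 |
|---|---|---|---|---|---|
| $S_c(\sigma^2)$ | 2.72 | 34.7 | 168 | 296 | 2616 |
| $S_c(\sigma^2)/\sigma^2$ | 2.72 | 8.68 | 18.7 | 24.7 | 72.7 |

Table 1: Largest spectral ceiling that guarantees convexity, for a given floor.

**Nearest-neighbor noise.** Let $a_0=1$ and $a_d=-b$ at the four nearest neighbors, with rational $b\in[0,1/4)$. Then

$$\hat k(\omega)=1-e^{-1}-2(e^b-1)(\cos\omega_1+\cos\omega_2).$$

By Theorems 3 and 4, range-constrained maximum likelihood restoration with general $H$ is tractable if $b\le\log\big((5-e^{-1})/4\big)\approx0.147$, and is NP-hard otherwise.

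**Row noise.** Suppose that each row of $m\ge2$ pixels carries white noise of variance $\sigma^2$ and an independent common offset of variance $\sigma_r^2>0$. With $c=\sigma^{-2}-(\sigma^2+m\sigma_r^2)^{-1}$, we have on each row

$$A=\sigma^{-2}I-\tfrac cm\mathbf 1\mathbf 1^\top,\qquad K=e^{c/m}\big(1-e^{-1/\sigma^2}\big)I-\big(e^{c/m}-1\big)\mathbf 1\mathbf 1^\top.$$

Thus $\Psi$ is convex exactly when $m(1-e^{-c/m})\le1-e^{-1/\sigma^2}$. For $\sigma=1$ and $m=2048$, an offset with standard deviation $\sigma_r=0.03$ already violates this condition. By Theorem 2, $\nabla\Psi$ is not globally Lipschitz for any $\sigma_r>0$.

**A surrogate that stays convex.** The weighted least squares term

$$\tfrac12(y-u)^\top\big(A^{-1}+\operatorname{Diag}(u)\big)^{-1}(y-u)$$

is convex in $u\ge0$ for every covariance, being a matrix fractional function [4, Section 3.1.7]. In the hard cases above, the exact criterion is therefore intractable while this approximation remains convex.

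## 5 Conclusion

The convex treatment of the exact Poisson-Gaussian likelihood extends to all read-out noise whose spectrum lies between $\sigma^2$ and $S_c(\sigma^2)$. This range cannot be enlarged by any polynomial-time method, convex or not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The obstruction already appears in denoising, with one fixed stationary noise.

Our lower bounds are worst-case statements. The hard observations are bounded, but they are not typical samples of the model, and the kernels of Theorem 5 may have a large support. The complexity for typical data remains open, as does the hardness of denoising for total variation weights above $1/4$.
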